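# A SHORT PROOF OF THE ERROR BOUNDS FOR THE NESTED LANCZOS TRUST-REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Lanczos method of Zhang and Shen [*SIAM J. Sci. Comput.*, 40 (2018), pp. A2005–A2032] restarts the Lanczos method for the trust-region subproblem (TRS) on a sum of two Krylov subspaces, generated by the current residual and the current iterate. Its main convergence theorem gives Chebyshev bounds for the errors in the objective value and in the solution after one inner-loop iteration, for a nondegenerate TRS with a boundary solution. We prove this theorem from the optimality conditions of the TRS by one orthogonal projection and one explicit polynomial, with no case analysis. For a nondegenerate TRS with a nonzero linear term, and Krylov subspaces of order at least one, the argument also halves the bound on the objective error and removes the boundary assumptions and the dependence on the grades of the generating vectors.

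**Key words.** trust-region subproblem, Lanczos method, Krylov subspace, restarting, a priori error bound

**AMS subject classifications.** 90C20, 65F10, 65K05

## 1. Introduction

This paper gives a short, self-contained convergence proof for a restarted Lanczos method for the trust-region subproblem (TRS)

$$
\min_{\|\boldsymbol s\|_M\le\Delta} f(\boldsymbol s),\qquad f(\boldsymbol s):=\tfrac12\boldsymbol s^{\mathrm T}H\boldsymbol s+\boldsymbol s^{\mathrm T}\boldsymbol g. \tag{1.1}
$$

Here $H\in\mathbb R^{n\times n}$ is symmetric, $M$ is symmetric positive definite, $\Delta>0$, and $\boldsymbol g\ne\boldsymbol 0$. Trust-region methods solve such a problem at every iteration; see [2].

For large $n$, the generalized Lanczos trust-region (GLTR) method of Gould, Lucidi, Roma, and Toint [6] solves (1.1) on a growing Krylov subspace. Zhang, Shen, and Li [13] established a priori error bounds for it. Further analyses are due to Carmon and Duchi [1], Gould and Simoncini [7], Jia and Wang [9], and Feng and Wu [3]. To limit the dimension of the subspace, Zhang and Shen [12] introduced a nested restarting method, LTRSR, which was later adapted to cubic regularization [8].

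The main convergence result for LTRSR is [12, Theorem 4.6], restated below as Theorem 2.2. The only proof we know is the original one. It tracks two polynomials whose degrees depend on the grades of two vectors, and it separates three cases, according to which degree is larger and whether the current multiplier is exact. It also uses the Chebyshev min-max theorem and a comparison lemma, [12, Lemma 4.4], whose proof is omitted there.

Our proof rests on two facts. First, the search space is a *linear* subspace, so the error is controlled by the distance from the solution to that subspace (Lemma 3.1). Second, this subspace contains the Chebyshev iterate for the linear system with the *exact* multiplier, whatever multiplier the algorithm currently holds (Lemma 3.2). Each takes a few lines to prove, and the theorem follows by substitution.

The ingredients have precedents. Estimates like Lemma 3.1 go back to [13, Theorem 4.3]. The identity (3.2), combined with a rescaled trial vector, also appears in [1, section 2], and the distance to a Krylov subspace is used in [9]. As we recall, Feng and Wu [4] obtain a distance bound of the same form for problems with orthogonality constraints, so we claim no priority for that lemma. The trial vector of Lemma 3.2 is the one reached in the first case of the proof in [12]. Our contribution is to show that this vector serves in every case, and to reduce the whole argument to these two steps. We have not compared our argument in detail with those in [3, 4, 8].

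Section 2 recalls the method and the theorem. Section 3 contains the proof and an application to breakdown, and section 4 concludes.

**Notation.** We write $\langle\boldsymbol x,\boldsymbol y\rangle_M=\boldsymbol x^{\mathrm T}M\boldsymbol y$, with norm $\|\cdot\|_M$ and distance $\operatorname{dist}_M$. For $k\ge1$, let $\mathcal K_k(C,\boldsymbol x)=\operatorname{span}(\boldsymbol x,C\boldsymbol x,\dots,C^{k-1}\boldsymbol x)$. The grade $\chi(\boldsymbol x)$ is the dimension of $\mathcal K_n(M^{-1}H,\boldsymbol x)$. The real polynomials of degree at most $k$ form the space $\mathbb P_k$. The Chebyshev polynomial $\mathscr T_k\in\mathbb P_k$ satisfies $\mathscr T_k(\cos t)=\cos kt$ and $\mathscr T_k(\cosh t)=\cosh kt$. Hence $|\mathscr T_k|\le1$ on $[-1,1]$, and $\mathscr T_k(\eta)$ increases with $k$ when $\eta>1$. All arithmetic is exact.

## 2. The nested Lanczos method for TRS (LTRSR)

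The multiplier that appears in the error bounds is defined by the classical optimality conditions.

**Theorem 2.1** (see Gay [5] and Moré and Sorensen [10]). *A feasible vector $\boldsymbol s_{\rm opt}$ solves (1.1) if and only if, for some $\lambda_{\rm opt}\ge0$, the matrix $H+\lambda_{\rm opt}M$ is positive semidefinite and*

$$
(H+\lambda_{\rm opt}M)\boldsymbol s_{\rm opt}=-\boldsymbol g,\qquad \lambda_{\rm opt}(\Delta-\|\boldsymbol s_{\rm opt}\|_M)=0 .
$$

Fix such a pair. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $M^{-1}H$, and put

$$
A=M^{-1}H+\lambda_{\rm opt}I_n,\qquad \alpha=\theta_1+\lambda_{\rm opt},\qquad \beta=\theta_n+\lambda_{\rm opt}.
$$

Then $A\boldsymbol s_{\rm opt}=-M^{-1}\boldsymbol g$. The matrix $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_M$, and its eigenvalues lie in $[\alpha,\beta]\subset[0,\infty)$. The TRS is *nondegenerate* if $\alpha>0$. In that case we set

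$$
\varkappa=\frac\beta\alpha,\qquad \eta=\frac{\varkappa+1}{\varkappa-1}=\frac{\beta+\alpha}{\beta-\alpha}.
$$

As in [12], statements involving $\eta$ presuppose $\varkappa>1$. The case $\varkappa=1$ is covered by Corollary 3.4.

Given an approximate pair $(\boldsymbol s_i,\lambda_i)$ and orders $k,m\ge1$, the inner-loop iteration of LTRSR forms

$$
\boldsymbol r_i=H\boldsymbol s_i+\lambda_iM\boldsymbol s_i+\boldsymbol g,\qquad
\mathcal W_i=\mathcal K_k(M^{-1}H,M^{-1}\boldsymbol r_i)+\mathcal K_m(M^{-1}H,\boldsymbol s_i),
$$

and computes

$$
\widehat{\boldsymbol s}\in\arg\min_{\boldsymbol s\in\boldsymbol s_i+\mathcal W_i,\ \|\boldsymbol s\|_M\le\Delta}f(\boldsymbol s). \tag{2.1}
$$

In [12], $k$, $m$, and $\widehat{\boldsymbol s}$ are written $k_{i+1}$, $m_{i+1}$, and $\boldsymbol s_{i+1}^{(0)}$. An outer loop then refines $\widehat{\boldsymbol s}$. It plays no part in the following theorem, which is the result to be proved.

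**Theorem 2.2** (see [12, Theorem 4.6]). *Let (1.1) be nondegenerate, assume $\|\boldsymbol s_{\rm opt}\|_M=\|\widehat{\boldsymbol s}\|_M=\Delta$, and put $\nu_i=\min(\chi(M^{-1}\boldsymbol r_i),k,\chi(\boldsymbol s_i),m)$. Then*

$$
0\le f(\widehat{\boldsymbol s})-f(\boldsymbol s_{\rm opt})\le2\beta\left(\frac{\|\boldsymbol s_i-\boldsymbol s_{\rm opt}\|_M}{\mathscr T_{\nu_i}(\eta)}\right)^2,\qquad
\|\widehat{\boldsymbol s}-\boldsymbol s_{\rm opt}\|_M\le2\sqrt\varkappa\,\frac{\|\boldsymbol s_i-\boldsymbol s_{\rm opt}\|_M}{\mathscr T_{\nu_i}(\eta)}.
$$

The hypotheses of this theorem force $\boldsymbol g=-MA\boldsymbol s_{\rm opt}\ne\boldsymbol 0$, so our standing assumption on $\boldsymbol g$ loses nothing.

## 3. Convergence of the inner-loop iteration

### 3.1. A priori error bounds

The first lemma concerns minimization over an arbitrary linear subspace.

**Lemma 3.1.** *Let $\mathcal W\ne\{\boldsymbol 0\}$ be a linear subspace of $\mathbb R^n$, and let $\widehat{\boldsymbol s}$ minimize $f$ over the feasible points of $\mathcal W$. Then*

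$$
\tfrac\alpha2\|\widehat{\boldsymbol s}-\boldsymbol s_{\rm opt}\|_M^2\le f(\widehat{\boldsymbol s})-f(\boldsymbol s_{\rm opt})\le\beta\operatorname{dist}_M(\boldsymbol s_{\rm opt},\mathcal W)^2. \tag{3.1}
$$

*Proof.* Put $\rho=\|\boldsymbol s_{\rm opt}\|_M$. Substituting $\boldsymbol g=-MA\boldsymbol s_{\rm opt}$ and completing the square gives, for every $\boldsymbol s$,

$$
f(\boldsymbol s)-f(\boldsymbol s_{\rm opt})=\tfrac12\langle A(\boldsymbol s-\boldsymbol s_{\rm opt}),\boldsymbol s-\boldsymbol s_{\rm opt}\rangle_M+\tfrac12\lambda_{\rm opt}(\rho^2-\|\boldsymbol s\|_M^2). \tag{3.2}
$$

The last term is nonnegative for feasible $\boldsymbol s$, because $\lambda_{\rm opt}=0$ or $\rho=\Delta$. This proves the left inequality.

Let $\boldsymbol y$ be the $M$-orthogonal projection of $\boldsymbol s_{\rm opt}$ onto $\mathcal W$. Choose $\boldsymbol z\in\mathcal W$ of norm $\rho$ in the direction of $\boldsymbol y$ (any direction if $\boldsymbol y=\boldsymbol 0$). Then $\boldsymbol z$ is feasible, and $\langle\boldsymbol z,\boldsymbol s_{\rm opt}\rangle_M=\rho\|\boldsymbol y\|_M\ge\|\boldsymbol y\|_M^2$. By $f(\widehat{\boldsymbol s})\le f(\boldsymbol z)$ and (3.2),

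$$
f(\widehat{\boldsymbol s})-f(\boldsymbol s_{\rm opt})\le\tfrac\beta2\|\boldsymbol z-\boldsymbol s_{\rm opt}\|_M^2=\beta\bigl(\rho^2-\langle\boldsymbol z,\boldsymbol s_{\rm opt}\rangle_M\bigr)\le\beta\bigl(\rho^2-\|\boldsymbol y\|_M^2\bigr).
$$

By Pythagoras, the last bracket equals $\operatorname{dist}_M(\boldsymbol s_{\rm opt},\mathcal W)^2$. ∎

The lemma applies to (2.1). Indeed, $\boldsymbol s_i\in\mathcal W_i$, so $\boldsymbol s_i+\mathcal W_i=\mathcal W_i$. This subspace is nonzero, since it contains $\boldsymbol s_i$, and contains $M^{-1}\boldsymbol g$ when $\boldsymbol s_i=\boldsymbol 0$. It remains to find a point of $\mathcal W_i$ near $\boldsymbol s_{\rm opt}$, and that point need not be feasible.

**Lemma 3.2.** *Let $\nu=\min(k,m)$. If $p\in\mathbb P_\nu$ and $p(0)=1$, then $\boldsymbol s_{\rm opt}+p(A)(\boldsymbol s_i-\boldsymbol s_{\rm opt})\in\mathcal W_i$.*

*Proof.* By the definitions of $A$ and $\boldsymbol r_i$,

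$$
A(\boldsymbol s_i-\boldsymbol s_{\rm opt})=M^{-1}\boldsymbol r_i+(\lambda_{\rm opt}-\lambda_i)\boldsymbol s_i. \tag{3.3}
$$

Write $p(t)=1+tq(t)$ with $q\in\mathbb P_{\nu-1}$. The vector in question is then

$$
\boldsymbol s_i+q(A)M^{-1}\boldsymbol r_i+(\lambda_{\rm opt}-\lambda_i)\,q(A)\boldsymbol s_i .
$$

Each term lies in $\mathcal W_i$, because $q(A)$ is a polynomial in $M^{-1}H$ of degree less than $\nu$. ∎

**Theorem 3.3.** *Let (1.1) be nondegenerate with $\varkappa>1$. Let $\boldsymbol s_i\in\mathbb R^n$ and $\lambda_i\in\mathbb R$ be arbitrary, let $k,m\ge1$, and put $\nu=\min(k,m)$. Then every solution $\widehat{\boldsymbol s}$ of (2.1) satisfies*

$$
0\le f(\widehat{\boldsymbol s})-f(\boldsymbol s_{\rm opt})\le\beta\left(\frac{\|\boldsymbol s_i-\boldsymbol s_{\rm opt}\|_M}{\mathscr T_\nu(\eta)}\right)^2,\qquad
\|\widehat{\boldsymbol s}-\boldsymbol s_{\rm opt}\|_M\le\sqrt{2\varkappa}\,\frac{\|\boldsymbol s_i-\boldsymbol s_{\rm opt}\|_M}{\mathscr T_\nu(\eta)}.
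$$

*In particular, Theorem 2.2 holds.*

*Proof.* As in the classical analysis of conjugate gradients [11, Chapter 6], take

$$
p(t)=\mathscr T_\nu\!\left(\frac{\beta+\alpha-2t}{\beta-\alpha}\right)\Big/\mathscr T_\nu(\eta).
$$

Then $p(0)=1$, and $|p|\le1/\mathscr T_\nu(\eta)$ on $[\alpha,\beta]$. Since $A$ is self-adjoint with eigenvalues in this interval, Lemma 3.2 gives

$$
\operatorname{dist}_M(\boldsymbol s_{\rm opt},\mathcal W_i)\le\|p(A)(\boldsymbol s_i-\boldsymbol s_{\rm opt})\|_M\le\frac{\|\boldsymbol s_i-\boldsymbol s_{\rm opt}\|_M}{\mathscr T_\nu(\eta)}.
$$

Substituting this into (3.1) proves both bounds. Theorem 2.2 follows because $\nu\ge\nu_i$. ∎

*Remark* 3.1.

(1) The absence of grades matters at the first iteration. There $\boldsymbol s_0=\boldsymbol 0$ and $\nu_0=0$, so the bounds of Theorem 2.2 do not decay with $k$. Since $\mathcal W_0$ does not depend on $m$, we may take $m=k$ in Theorem 3.3. This gives the GLTR bound $\|\widehat{\boldsymbol s}-\boldsymbol s_{\rm opt}\|_M\le\sqrt{2\varkappa}\,\Delta/\mathscr T_k(\eta)$.

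(2) The constants in Lemma 3.1 cannot be improved. Take $M=I_2$, $H=0$, $\boldsymbol g=(-1,0)^{\mathrm T}$, and $\Delta=1$, so that $\boldsymbol s_{\rm opt}=(1,0)^{\mathrm T}$ and $\alpha=\beta=1$. If $\mathcal W$ is the second coordinate axis, then $\widehat{\boldsymbol s}=(0,1)^{\mathrm T}$ is a minimizer, and all three members of (3.1) equal $1$.

(3) Linearity of $\mathcal W$ is essential. With the same data, replace $\mathcal W$ by the tangent to the unit circle at $(\cos\varphi,\sin\varphi)^{\mathrm T}$, where $0<\varphi<\pi/3$. The point of tangency is the only feasible point of this line. Its objective error and the distance from $\boldsymbol s_{\rm opt}$ to the line both equal $d=1-\cos\varphi<1/2$. Now [12, Lemma 4.4], which is stated for arbitrary affine subspaces, would give $d\le2d^2$, and this is false. That lemma therefore needs an additional hypothesis, such as linearity. Theorem 2.2 is unaffected, because its search space is linear.

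### 3.2. Breakdown in LTRSR

The same tools give the termination result [12, Theorem 4.3]. That result assumes that $\boldsymbol g$ is not orthogonal to the eigenspace of $\theta_1$. We need only nondegeneracy, which this assumption implies.

**Corollary 3.4.** *If (1.1) is nondegenerate and $\mathcal W_i$ is invariant under $M^{-1}H$, then $\widehat{\boldsymbol s}=\boldsymbol s_{\rm opt}$. The invariance holds automatically when $\varkappa=1$.*

*Proof.* The invertible matrix $A$ maps $\mathcal W_i$ into itself, hence onto itself. By (3.3), $\boldsymbol s_i-\boldsymbol s_{\rm opt}\in\mathcal W_i$, and so $\boldsymbol s_{\rm opt}\in\mathcal W_i$. Lemma 3.1 now gives $\widehat{\boldsymbol s}=\boldsymbol s_{\rm opt}$. If $\varkappa=1$, then $M^{-1}H$ is a multiple of $I_n$, and every subspace is invariant. ∎

## 4. Concluding remarks

The Krylov subspace generated by $\boldsymbol s_i$ does two jobs in LTRSR. It makes the search space linear, which allows the projection in Lemma 3.1 to be rescaled. It also absorbs the multiplier error in (3.3), so the exact multiplier can be used in the analysis although the algorithm does not know it. These two facts account for the error bounds and for termination at breakdown in the nondegenerate case.

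Like Theorem 2.2, Theorem 3.3 is a one-step estimate. It guarantees a contraction of the solution error only when $\mathscr T_\nu(\eta)>\sqrt{2\varkappa}$, and it does not measure the additional gain from the outer loop.

## REFERENCES

[1] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018; arXiv:1806.09222.

[2] A. R. Conn, N. I. M. Gould, and P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[3] B. Feng and G. Wu, *On convergence of the generalized Lanczos trust-region method for trust-region subproblems*, arXiv:2207.12674, 2022.

[4] B. Feng and G. Wu, *A block Lanczos method for large-scale quadratic minimization problems with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 45 (2024).

[5] D. M. Gay, *Computing optimal locally constrained steps*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 186–197.

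[6] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[7] N. I. M. Gould and V. Simoncini, *Error estimates for iterative algorithms for minimizing regularized quadratic subproblems*, Optim. Methods Softw., 35 (2020), pp. 304–328.

[8] X. Jia, X. Liang, C. Shen, and L.-H. Zhang, *Solving the cubic regularization model by a nested restarting Lanczos method*, SIAM J. Matrix Anal. Appl., 43 (2022).

[9] Z. Jia and F. Wang, *The convergence of the generalized Lanczos trust-region method for the trust-region subproblem*, SIAM J. Optim., 31 (2021), pp. 887–914.

[10] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[11] Y. Saad, *Iterative Methods for Sparse Linear Systems*, PWS, Boston, 1996.

[12] L.-H. Zhang and C. Shen, *A nested Lanczos method for the trust-region subproblem*, SIAM J. Sci. Comput., 40 (2018), pp. A2005–A2032.

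[13] L.-H. Zhang, C. Shen, and R.-C. Li, *On the generalized Lanczos trust-region method*, SIAM J. Optim., 27 (2017), pp. 2110–2142.
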